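\documentclass[a4paper,USenglish,cleveref,autoref]{lipics-v2021}
\usepackage{xspace,mathtools,booktabs}
\hideLIPIcs
\nolinenumbers

\newcommand{\flamecast}{FLaMECaST\xspace}
\newcommand{\eps}{\varepsilon}
\newcommand{\DP}{\operatorname{dp}}
\DeclarePairedDelimiter{\set}{\{}{\}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\poly}{poly}

\title{Hardness and Approximation Schemes for Flow-weighted Layered Euclidean Capacitated Steiner Trees}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Hardness and Approximation Schemes for FLaMECaST}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Approximation algorithms analysis}
\keywords{Euclidean Steiner tree, network design, hardness of approximation, approximation scheme}

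\begin{document}
\maketitle

\begin{abstract}
In the \flamecast problem, $n$ sources in the plane are connected to sinks by a forest of bounded height with a capacity for each layer, and an edge of load $\ell$ costs $\ell^\alpha$ per unit of length.
For fixed $\alpha<1$, Bläsius et al.\ showed that it is NP-hard to approximate within $1+\Theta(1/n)$, and within $1+1/n^2$ if the sources lie on a circle.
We raise both bounds, already for one intermediate layer and sources on a circle: to every constant below $721/720$ for $\alpha=0$, and to $1+n^{-\gamma}$ for every fixed $\alpha\in(0,1)$ and $\gamma>0$.
For every fixed $\alpha>0$, we give a quasi-polynomial-time approximation scheme for all instances, with any number of layers and without violating any capacity.
Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, our hardness results are of the best possible order.
NP-hardness extends neither to $1+n^{-o(1)}$ for fixed $\alpha>0$, nor to an unbounded factor for $\alpha=0$ and a fixed number of layers.
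For every $\alpha\in[0,1]$, we also obtain a polynomial-time approximation scheme if the intermediate capacities are bounded by a constant, or if there is one intermediate layer and the sinks are uncapacitated.
\end{abstract}

\section{Introduction}

Supply networks are often built in tiers.
In a solar farm, for instance, the current of the panels is collected in several stages before it reaches a transformer~\cite{gritzbach2022}.
A component in each stage can serve only a limited number of panels.
Moreover, a cable becomes more expensive the more panels it serves, though typically less than proportionally.

Bläsius, Csöre, Göttlicher, Schmidt and Yi~\cite{blasius2025} formalized this as the \textsc{Flow-weighted Layered Metric Euclidean Capacitated Steiner Tree} problem (\flamecast).
Each of $n$ sources has to reach a sink via at most $\lambda$ freely placed Steiner vertices.
A vertex in layer $i$ may serve at most $c_i$ sources, and an edge that serves $\ell$ sources costs its length times $\ell^\alpha$; \cref{sec:preliminaries} has the formal definition.
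They showed that the problem is polynomial for $\lambda=0$ and for $\alpha=1$.
For all other fixed parameters, they proved that it is NP-hard to approximate within $1+(1+6^\alpha-7^\alpha)/(14^\alpha n)$, and within $1+1/n^2$ if the sources lie on a circle around the sinks.
Their approximation algorithms need one sink, one intermediate layer, and sources that are either evenly spread on a circle or, for $\alpha=0$ and without capacities, in convex position.
To our knowledge, these are the best bounds so far.
As both hardness factors tend to~$1$, they do not tell us whether a layout within a fixed percentage of the optimum is hard to find.

\begin{table}[t]
\centering
\caption{Geometric problems with known approximation schemes, compared to \flamecast.}
\label{tab:related}
\small
\begin{tabular}{llll}
\toprule
Problem & Layers & Vertex Capacities & Edge Cost\\
\midrule
Steiner tree~\cite{arora1998} & unlimited & none & length\\
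$k$-hop spanning tree~\cite{laue2008} & constant & none & length\\
Buy-at-bulk design~\cite{adamaszek2011,czumaj2011} & unlimited & none & depends on load\\
Capacitated $k$-median~\cite{cohenaddad2018} & one & per center & length\\
\flamecast~\cite{blasius2025} & part of the input & per layer & depends on load\\
\bottomrule
\end{tabular}
\end{table}

Approximation schemes are known for problems that have some of the features of \flamecast; see \cref{tab:related}.
Many of them build on the randomly shifted dissection of Arora~\cite{arora1998}, which Arora, Raghavan and Rao~\cite{arora1998median} adapted to facility location.
Closest to our setting are the quasi-polynomial schemes for geometric buy-at-bulk design by Czumaj et al.~\cite{czumaj2011} and for capacitated network design by Adamaszek et al.~\cite{adamaszek2011}.
In these problems, flows may be merged and split anywhere.
In \flamecast, every merge uses up a layer, and flow that has been merged cannot be split again.
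Edges that pass through the same point thus have to be kept apart.

On the hardness side, the closest results concern packing with splittable items~\cite{lecun2015}.
In particular, Chen, Li and Liang~\cite{chen2025} showed that, unless $\mathrm{NP}=\mathrm{BPP}$, the number of edges needed to meet given supplies and demands cannot be approximated within some constant.

\subparagraph*{Results}
We show that the approximability of \flamecast changes abruptly between $\alpha=0$ and $\alpha>0$.
\Cref{tab:results} gives an overview.

\begin{table}[t]
\centering
\caption{Our results, for $n$ sources and $N$ sources and sinks in total.
Entries marked with $*$ assume $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$.
Positions are arbitrary unless stated otherwise.}
\label{tab:results}
\small
\begin{tabular}{lll}
\toprule
Setting & Result & \\
\midrule
\multicolumn{3}{l}{\textbf{Exponent \boldmath$\alpha=0$}}\\
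\quad $\lambda\geq1$, circular & NP-hard for every constant below $721/720$ & Thm.~\ref{thm:hard-zero}\\
\quad $\lambda$ fixed & not NP-hard for any factor $\omega(1)$\,$^*$ & Cor.~\ref{cor:tight}\\[3pt]
\multicolumn{3}{l}{\textbf{Fixed exponent \boldmath$\alpha\in(0,1)$}}\\
\quad $\lambda\geq1$, circular & NP-hard for $1+n^{-\gamma}$, for every fixed $\gamma>0$ & Thm.~\ref{thm:hard-positive}\\
\quad all instances & factor $1+\eps$ in $N^{\poly(1/\eps)\log^2n}$ time & Thm.~\ref{thm:qptas}\\
\quad all instances & not NP-hard for $1+n^{-o(1)}$\,$^*$ & Cor.~\ref{cor:tight}\\[3pt]
\multicolumn{3}{l}{\textbf{Any exponent \boldmath$\alpha\in[0,1]$}}\\
\quad $c_1$ constant & factor $1+\eps$ in $(N/\eps)^{O(1/\eps)}$ time & Thm.~\ref{thm:ptas}\\
\quad $\lambda=1$, $c_0\geq n$ & factor $1+\eps$ in $(N/\eps)^{O(1/\eps)}$ time & Thm.~\ref{thm:ptas}\\
\bottomrule
\end{tabular}
\end{table}

For $\alpha=0$, we prove NP-hardness for every constant factor below $721/720$.
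For fixed $\alpha\in(0,1)$, we prove it for $1+n^{-\gamma}$ with any fixed $\gamma>0$.
Both results hold for one intermediate layer and the circular instances of~\cite{blasius2025}.
The first reduction follows the design of Chen, Li and Liang~\cite{chen2025}, which we adapt to equal capacities and explicit item sizes and then embed in the plane.
The second combines the reduction from \textsc{3-Partition} in~\cite{blasius2025} with a padding argument.

Our main algorithmic result explains why the second bound is weaker than the first.
For every fixed $\alpha>0$, the unrestricted problem has a deterministic quasi-polynomial-time approximation scheme.
It rests on a structural lemma: for fixed accuracy, some near-optimal layout has height $O(\log n)$ and only $O(\log n)$ distinct edge loads.
Rounding loads is familiar from vehicle routing~\cite{das2015}.
Here we reach the rounded values exactly, by splitting off small subtrees.
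The difficulty is to keep the losses from adding up over the layers.

We find such a layout by a dynamic program over Arora's dissection.
It describes the crossings on the boundary of a cell by their quantiles, in the spirit of linear grouping for bin packing~\cite{fernandez1981}.
This makes the running time polynomial whenever the number of edge types is constant.
In particular, we obtain a polynomial-time approximation scheme for one sink and one intermediate layer with arbitrary positions, capacities and~$\alpha$.
This covers both algorithmic settings of~\cite{blasius2025}, although with a much worse dependence on~$\eps$.

Together with a subexponential algorithm for $\alpha=0$ and fixed $\lambda$, this shows that both hardness results have the right order, unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.

\section{Preliminaries}
\label{sec:preliminaries}

We use the terminology of~\cite{blasius2025} and write $[k]=\set{1,\dots,k}$.

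\subparagraph*{Problem Definition}
An instance consists of sources $S$ and sinks $T$ with positions in the plane, integer capacities $c_0\geq c_1\geq\dots\geq c_{\lambda+1}\geq1$, and an exponent $\alpha\in[0,1]$.
Sources and sinks are called \emph{terminals}, and several of them may share a position.
We set $n=|S|$ and $N=|S|+|T|$.

A \emph{layout} is a rooted forest whose leaves are exactly the sources and whose roots are sinks, together with positions for its remaining vertices, the \emph{Steiner vertices}.
The \emph{layer} of a vertex is the number of edges on the path to its root, and the \emph{height} is the largest layer.
The \emph{load} $\ell(v)$ is the number of sources in the subtree of $v$.
An edge inherits layer and load from its lower endpoint.
A layout is \emph{valid} if its height is at most $\lambda+1$ and every vertex in layer $i$ has load at most~$c_i$.
Its \emph{cost} is $\sum_e\len(e)\,\ell(e)^\alpha$, and $\opt$ is the minimum cost of a valid layout.
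We only consider feasible instances, i.e., we assume $|T|c_0\geq n$.
Capacities above $n$ can be replaced by~$n$.

An instance is \emph{group-equally-spaced circular} if all sinks lie at the center of a circle and the sources form groups at equally spaced points of that circle.

Our algorithms take rational coordinates, and running times omit a factor polynomial in the input length.
All objective values are sums of non-negative terms.
It thus suffices to evaluate lengths and powers with relative error $O(\eps)$, and we treat them as exact.

\subparagraph*{Reduced Layouts}
A Steiner vertex with a single child can be bypassed.
This does not increase the cost, and it preserves validity because the capacities are non-increasing.
A layout without such vertices is \emph{reduced}.
Below layer~$1$ of a reduced layout, every vertex has a smaller load than its parent.
We get the following.

\begin{observation}
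\label{obs:reduced}
Every valid layout can be reduced without increasing its cost.
A reduced valid layout has fewer than $2n$ edges and height at most $c_1$.
\end{observation}

\subparagraph*{Branches}
A \emph{branch} consists of the subtree of a non-root vertex, its \emph{top vertex}, and the \emph{top edge} from this vertex to its parent.
We call the parent the \emph{anchor} and do not count it as a vertex of the branch.
The load of a branch is that of its top vertex.
The \emph{depth} of a vertex is its number of edges to the anchor, and the height of the branch is the largest depth.
For a non-empty set $A$ of sources of a branch $B$, let $B[A]$ be the branch formed by the paths from $A$ to the anchor, using fresh copies of the Steiner vertices.

A \emph{refinement} of $B$ is a set of branches with the same anchor as $B$ that together contain each source of $B$ exactly once.
In addition, each of their vertices must be a copy of a vertex of $B$ with the same position, no larger load, and no larger depth.
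Replacing a branch of a valid layout by a refinement gives a valid layout, again because the capacities are non-increasing.
Refining a branch within a refinement of $B$ gives another refinement of~$B$.

\section{Structural Properties of Near-Optimal Layouts}
\label{sec:structure}

In this section, we show that few layers and few distinct loads suffice.
For an integer $D\geq1$, we call a number \emph{$D$-round} if it equals $a2^j$ for integers $a\in[2D]$ and $j\geq0$.
At most $2D(1+\log_2n)$ numbers in $[n]$ are $D$-round.
Moreover, for every positive integer $y$ there is a $D$-round number $y'$ with $0\leq y-y'<y/D$.
This is clear for $y\leq2D$.
Otherwise, choose $j$ with $D\leq y/2^j<2D$ and round $y$ down to a multiple of~$2^j$.

To make the load of a branch round, we move a few of its sources to a branch of their own.
For $\alpha>0$, this is cheap.
However, we have to do it in every layer, and each time we may duplicate edges far below.
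We therefore choose the sources at random, so that an edge of small load is rarely affected, and we track the cost with a potential.

\begin{lemma}
\label{lem:structure}
Let $\alpha,\eps\in(0,1]$, and set
\[
\beta=\frac{\alpha}{2},\qquad
\delta=\frac12\left(\frac{\eps}{6}\right)^{1/\alpha},\qquad
D=\left\lceil\left(\frac{12}{\eps\beta\delta}\right)^{1/\beta}\right\rceil .
\]
Every branch $B$ of load $x$ has a refinement of height at most $1+\ln(x)/\delta$ and cost at most $(1+2\eps)\cost(B)$ in which all loads are $D$-round.
\end{lemma}
\begin{proof}
Note that $\delta\leq1/12$ and $D\geq1/\delta$.
For real numbers $X\geq1$ and $0\leq t\leq X$, let
\[
\varphi_X(t)=t^\alpha\left(1+2\eps-\eps\,(t/X)^\beta\right).
\]
Then $(1+\eps)t^\alpha\leq\varphi_X(t)\leq(1+2\eps)t^\alpha\leq3t^\alpha$, and $\varphi_X(t)$ is non-decreasing in $X$.
It is also non-decreasing in $t$, as its derivative is at least $t^{\alpha-1}(\alpha(1+2\eps)-\eps(\alpha+\beta))>0$.
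The \emph{potential} of a branch $B$ of load $x$ is $\Phi(B)=\sum_{e\in B}\len(e)\,\varphi_x(\ell(e))$.
We prove the lemma by induction on~$x$, with the stronger cost bound $\Phi(B)$.
For $x=1$, we connect the source directly to the anchor.

Let $x\geq2$ and $X=(1-\delta)x$.
As $X>x/2$, the vertices of load more than $X$ form a path that starts at the top vertex.
Let $u$ be its lowest vertex and $y=\ell(u)$.
Since $y>X>1$, the vertex $u$ is a Steiner vertex.
We call the path from $u$ to the anchor the \emph{spine}.

Choose a $D$-round number $y'$ such that $r=y-y'$ satisfies $0\leq r<y/D\leq\delta x$.
Arrange the $y$ sources below $u$ cyclically in depth-first order.
Let $A$ be a uniformly random cyclic interval of $r$ of them, and let $\bar A$ consist of the other $y'$.
Let $B_u$ be the subtree of $u$ together with a straight top edge from $u$ to the anchor.
We refine $B$ into the branches
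\[
B_1=B[\text{sources not below }u],\qquad B_2=B_u[A],\qquad B_3=B_u[\bar A],
\]
omitting those without sources.
The loads of $B_1$ and $B_2$ are less than $\delta x$.
We keep the top vertex and the top edge of $B_3$, which have the round load $y'$.
We call $B_1$, $B_2$, and the branches anchored at the top vertex of $B_3$ \emph{open}.
Every open branch has load at most $X$, and we refine it by induction.
In the result, all loads are $D$-round, and the height is at most $2+\ln(X)/\delta\leq1+\ln(x)/\delta$.

By induction and monotonicity in $X$, the cost of the result is at most
\begin{equation}
\label{eq:charge}
\cost(\text{top edge of }B_3)+\sum_{B'\text{ open}}\ \sum_{e\in B'}\len(e)\,\varphi_X(\ell(e)).
\end{equation}
We charge the top edges of $B_2$ and $B_3$ to the spine, which is at least as long as each of them.
Every other edge is charged to the edge of $B$ of which it is a copy.
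We show that an edge $e$ of $B$ with load $t$ receives an expected charge of at most $\varphi_x(t)$ per unit of length.

If $e$ lies on the spine, then $t\geq y>x/2$, and its copy in $B_1$ has load $t-y<\delta x$.
The charge is
\[
(y')^\alpha+\varphi_X(r)+\varphi_X(t-y)\leq t^\alpha+6(\delta x)^\alpha\leq\left(1+6(2\delta)^\alpha\right)t^\alpha=(1+\eps)t^\alpha\leq\varphi_x(t).
\]
If $e$ lies neither on the spine nor below $u$, then it has a single copy, which has load $t$.
The charge is $\varphi_X(t)\leq\varphi_x(t)$.

Finally, let $e$ lie below $u$, so $t\leq X$, and let $z=t/x$.
If $t'$ of its sources belong to $A$, then the charge is $\varphi_X(t')+\varphi_X(t-t')$.
For $t'\in\set{0,t}$, this equals $\varphi_X(t)$.
Otherwise, it is at most $\varphi_X(t)+3\min(t,r)^\alpha$, and
\[
\min(t,r)^\alpha\leq t^\beta(x/D)^\beta=t^\alpha z^{-\beta}D^{-\beta}.
\]
The sources of $e$ are consecutive.
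Thus, the second case occurs only if one of the two ends of $A$ falls into one of the $t-1$ gaps between them.
This has probability at most $2t/y\leq4z$.
As $z\leq1$ and $\beta\leq1/2$, the expected charge exceeds $\varphi_X(t)$ by at most
\[
12D^{-\beta}z^{1-\beta}t^\alpha\leq\eps\beta\delta\,z^\beta t^\alpha
\leq\eps\left((1-\delta)^{-\beta}-1\right)z^\beta t^\alpha=\varphi_x(t)-\varphi_X(t).
\]
Hence, the expectation of~\eqref{eq:charge} is at most $\Phi(B)$, and some choice of $A$ achieves this bound.
\end{proof}

For $\alpha=0$, a copy of an edge costs as much as the original, however small its load is.
In this case, we only get the following trade-off.

\begin{lemma}
\label{lem:structure-zero}
Let $\alpha=0$, let $d\geq1$ be an integer, and let $D=\lfloor n^{1/d}\rfloor+1$.
Every branch $B$ of height $h$ has a refinement of cost at most $d^{h-1}\cost(B)$ whose loads lie in the set $\set{aD^j \mid a\in[D-1],\ 0\leq j<d}$.
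This set has at most $dn^{1/d}$ elements.
\end{lemma}
\begin{proof}
We use induction on $h$.
For $h=1$, the branch consists of one source, and there is nothing to do.
Otherwise, write the load of $B$ in base $D$.
As $D^d>n$, this gives a partition of the sources into at most $d$ sets $A$ whose sizes are permitted loads.
Each $B[A]$ costs at most $\cost(B)$.
Refining the branches anchored at its top vertex increases its cost by a factor of at most~$d^{h-2}$.
\end{proof}

\section{Complexity}
\label{sec:complexity}

We first show that circular instances with large groups behave like a packing problem in which items may be split.
We then treat $\alpha=0$ and $\alpha\in(0,1)$ separately.
Throughout this section, $\lambda\geq1$ is fixed.

\subsection{Circular Instances and Packings}

Consider $m\geq2$ \emph{items} with positive integer sizes $a_1,\dots,a_m$ and $k$ \emph{bins} of integer capacity $c$, where $\sum_ia_i=kc$.
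A \emph{packing} is a non-negative integer $m\times k$ matrix whose $i$th row sums to $a_i$ and whose columns sum to $c$.
Its positive entries are called \emph{pieces}.
For a non-negative matrix $x$, let $\val(x)=\sum_{x_{ij}>0}x_{ij}^\alpha$.

For a positive integer $M$, we construct an instance $I_M$ as follows.
We place $k$ sinks at the origin and $m$ groups at equally spaced points of the unit circle, where group $i$ has $Ma_i$ sources.
We set $c_0=c_1=Mc$, and all other capacities are $1$.
Distinct groups have distance at least $2\sin(\pi/m)\geq4/m$.
We only use that these distances exceed $2/m$, so the groups can also be moved to nearby rational points of the circle.

A packing $x$ yields a valid layout of cost $M^\alpha\val(x)$.
For each piece $x_{ij}$, we connect $Mx_{ij}$ sources of group $i$ to sink $j$ via a Steiner vertex placed at the group.
The following lemma provides the converse for large $M$.

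\begin{lemma}
\label{lem:packing}
Let $0<\rho\leq1/m$.
Given a valid layout $L$ for $I_M$ with $\cost(L)\leq\rho^2M$, we can compute in polynomial time a non-negative $m\times k$ matrix $y$ and a packing $x$ such that
\begin{enumerate}
\item\label{it:cost} $\cost(L)\geq(1-\rho)\val(y)$,
\item\label{it:rows} $\sum_jy_{ij}\geq(1-\rho)Ma_i$ for every item $i$, and
\item\label{it:support} $y_{ij}\geq M/(2mk)$ for every piece $x_{ij}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $L$ is reduced.
Then all Steiner vertices lie in layer $1$, as $c_2=1$.
Call a source \emph{regular} if its parent is a Steiner vertex at distance at most $\rho$.
The edge of any other source costs more than $\rho$, so at most $\rho M$ sources are not regular.
Let $y_{ij}$ be the number of regular sources of group $i$ in the tree of sink $j$.
Then Property~\ref{it:rows} holds.

The regular children of a Steiner vertex all belong to the same group.
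If there are $t\geq1$ of them, then the edge to the sink has length at least $1-\rho$ and costs at least $(1-\rho)t^\alpha$.
Property~\ref{it:cost} follows because $t\mapsto t^\alpha$ is subadditive.

Finally, consider the flow network in which item $i$ has supply $a_i$, every bin has capacity~$c$, and $i$ can send to $j$ if and only if $y_{ij}\geq M/(2mk)$.
Sending $y_{ij}/M$ on each such pair is a feasible flow of value more than $kc-\rho-1/2\geq kc-1$.
Hence, an integral maximum flow has value $kc$.
It is a packing with Property~\ref{it:support}.
\end{proof}

\subsection{Constant-Factor Hardness for \texorpdfstring{\boldmath$\alpha=0$}{alpha = 0}}

\subparagraph*{Four-Dimensional Matching}
The input is a set $U$ that is partitioned into four classes, and a family $\mathcal F$ of quadruples that each have one element from every class.
A \emph{matching} is a subfamily of pairwise disjoint quadruples.
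Chlebík and Chlebíková~\cite{chlebik2006} proved that it is NP-hard to approximate a maximum matching within any constant below $48/47$, even if every element occurs in exactly two quadruples.

Consider such an instance with $k$ quadruples, so that we can take $U=[2k]$.
Let $\nu$ be the size of a maximum matching.
Clearly, $\nu\leq k/2$.
The intersection graph of $\mathcal F$ has maximum degree at most $4$.
The elements of the first class pair up its vertices, so no component is a~$K_5$.
By Brooks' theorem, the graph is $4$-colorable, and thus $k\leq4\nu$.

\subparagraph*{Reduction}
As in~\cite{chen2025}, we give the elements weights whose short sums are distinct, and we add one large item that absorbs whatever is left over.
Instead of random weights, we use the standard encoding by power sums.
Let $q$ be a constant positive integer, and set
\[
W=2(2k)^{4q+1}+1,\qquad w(u)=\sum_{t=0}^{4q}u^tW^t\quad\text{for }u\in U.
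\]
We extend $w$ additively to multisets.
There are $k$ bins of capacity $c=2w(U)+1$.
The $m=3k+1$ items are an \emph{element item} of size $w(u)$ for each $u\in U$, a \emph{quadruple item} of size $c-w(F)$ for each $F\in\mathcal F$, and a \emph{filler} of size $w(U)$.
Since every element occurs twice, the total size is $kc$.
All sizes are polynomial in~$k$.

\begin{lemma}
\label{lem:matching}
There is a packing with at most $4k-\nu$ pieces.
Conversely, from a packing with $s$ pieces, we can compute a matching of size at least $4k-s-k/q$ in polynomial time.
\end{lemma}
\begin{proof}
For each quadruple of a maximum matching, we fill one bin with its quadruple item and its four element items.
We fill the other $k-\nu$ bins one after the other with the remaining $m-5\nu$ items.
An item is split only when a bin other than the last becomes full.
In total, this creates at most $m+(k-\nu-1)=4k-\nu$ pieces.

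For the converse, consider the bipartite graph on items and bins that has one edge per piece.
It has $4k+1$ vertices and thus at least $4k+1-s$ components, each of which contains a bin.
We discard the component of the filler and all components with more than $q$ bins.
At least $4k-s-k/q$ components remain.

Consider one of them, with $j\in[q]$ bins.
Let $E\subseteq U$ and $\mathcal F'\subseteq\mathcal F$ correspond to its items, and let $E'$ be the multiset union of $\mathcal F'$.
The items exactly fill the bins, so
\[
|\mathcal F'|\,c-w(E')+w(E)=jc .
\]
Both $w(E)$ and $w(E')$ lie in $[0,c)$.
It follows that $|\mathcal F'|=j$ and $w(E)=w(E')$.
By the choice of $W$, the digits of these two numbers in base $W$ are the power sums $\sum_{u\in E}u^t$ and $\sum_{u\in E'}u^t$ for $t=0,\dots,4q$.
For $t=0$, we get $|E|=|E'|=4j\leq4q$.
By Newton's identities, the other power sums imply $E=E'$.

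Thus, every remaining component contains a quadruple item together with all four of its element items.
Picking one such quadruple from each component gives a matching.
\end{proof}

Combining the two lemmas yields our first theorem.

\begin{theorem}
\label{thm:hard-zero}
For $\alpha=0$ and every fixed $\lambda\geq1$, it is NP-hard to approximate \flamecast within any constant factor below $721/720$, even on group-equally-spaced circular instances.
\end{theorem}
\begin{proof}
Suppose we have a $(1+\eps)$-approximation with $\eps<1/720$.
Choose $q$ such that $15\eps+8/q<1/48$, and let $\rho=1/(qm)$ and $M=8k/\rho^2$.
The instance $I_M$ has polynomial size.
By \cref{lem:matching}, the approximation returns a layout $L$ with $\cost(L)\leq(1+\eps)(4k-\nu)\leq\rho^2M$.

Apply \cref{lem:packing} to $L$.
For $\alpha=0$, the number $\val(y)\leq mk$ counts the positive entries of $y$.
Hence, the packing $x$ has at most
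\[
\val(y)\leq\cost(L)+\rho mk\leq(1+\eps)(4k-\nu)+k/q
\]
pieces.
By \cref{lem:matching} and $k\leq4\nu$, we obtain a matching of size at least
\[
\nu-\eps(4k-\nu)-2k/q\geq(1-15\eps-8/q)\,\nu .
\]
This approximates a maximum matching within a constant below $48/47$.
\end{proof}

\subsection{Hardness for Constant \texorpdfstring{\boldmath$\alpha\in(0,1)$}{alpha in (0,1)}}

For $\alpha>0$, small pieces are cheap, and we only get a vanishing gap.
However, this gap does not depend on $M$, which we are free to increase.

\begin{theorem}
\label{thm:hard-positive}
For all fixed $\alpha\in(0,1)$, $\gamma>0$ and $\lambda\geq1$, it is NP-hard to approximate \flamecast within $1+n^{-\gamma}$, even on group-equally-spaced circular instances.
\end{theorem}
\begin{proof}
In \textsc{3-Partition}, we have $m=3k$ items with $c/4<a_i<c/2$ and $\sum_ia_i=kc$.
The question is whether there is a packing in which no item is split.
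This is NP-hard even if $c$ is polynomial in $k$~\cite{garey1979}.
Fix a rational $\sigma\in(0,2-2^\alpha]$ and let
\[
V=\sum_ia_i^\alpha\leq kc,\qquad g=\frac{\sigma}{2mk},\qquad \rho=\frac{g}{8kc}\leq\frac1{16m}.
\]
Choose a polynomially bounded integer $M$ with $M^{1-\alpha}\geq2kc/\rho^2$ and $M^{-\gamma}\leq\rho$.
For a yes-instance, $I_M$ satisfies $\opt\leq M^\alpha V$.

For a no-instance, we claim that every valid layout $L$ costs at least $(1+5\rho)M^\alpha V$.
Since $\rho^2M\geq2M^\alpha V$, we may assume $\cost(L)\leq\rho^2M$ and apply \cref{lem:packing}.
The packing $x$ splits some item.
Thus, some row of $y$ has two entries that are at least $\theta=M/(2mk)$.
The function $u^\alpha+v^\alpha-(u+v)^\alpha$ is non-decreasing in $u$ and $v$.
For $u,v\geq\theta$, it is therefore at least $(2-2^\alpha)\theta^\alpha\geq gM^\alpha$.
With subadditivity and Property~\ref{it:rows}, we get $\val(y)\geq(1-\rho)M^\alpha V+gM^\alpha$.
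As $g\geq8\rho V$, Property~\ref{it:cost} gives
\[
\cost(L)\geq(1-\rho)^2(1+8\rho)M^\alpha V\geq(1+5\rho)M^\alpha V .
\]
Since $n\geq M$, we have $n^{-\gamma}\leq\rho$.
A $(1+n^{-\gamma})$-approximation thus tells the two cases apart.
\end{proof}

\section{Solving General Instances}
\label{sec:algorithm}

We now turn the structural results into algorithms.
We first move all vertices to a grid.
Then we give a dynamic program for an auxiliary problem with several types of edges, and finally we express \flamecast in terms of that problem.
Throughout, let $\eps\in(0,1]$.

\subsection{Rounding the Positions}

Let $G_\Delta=\set{0,\dots,\Delta-1}^2$, where $\Delta\geq2$ is a power of two.
A \emph{grid instance} has all its terminals in $G_\Delta$, and a \emph{grid layout} has all its vertices in $G_\Delta$.

\begin{lemma}
\label{lem:grid}
Suppose that, for grid instances, we can compute a valid layout that costs at most $\kappa\geq1$ times as much as the cheapest valid grid layout.
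Then we can approximate any instance within $(1+\eps)\kappa$, using polynomial additional time and at most $n$ calls.
Each call has $\Delta\in O(n^3N/\eps)$, the same capacities and exponent, and at most $n$ sources and $N$ terminals.
\end{lemma}
\begin{proof}
Using maximum flows, we compute the least $\theta$ such that the sources can be assigned to sinks at $L_\infty$-distance at most $\theta$, with at most $c_0$ sources per sink.
Connecting the sources directly to these sinks gives a valid layout of cost at most $2n\theta$.
Conversely, every valid layout contains a path of length at least $\theta$, and every edge costs at least its length.
Thus, $\theta\leq\opt\leq2n\theta$.
If $\theta=0$, we are done.

Join two terminals if their $L_\infty$-distance is at most $2n\theta$.
In an optimal layout, every source lies in the same connected component as its sink.
Hence, we can treat the components that contain sources as separate instances.
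Each of them fits into a square of side $2nN\theta$.
We may assume that its Steiner vertices lie in this square as well, since projecting onto the square lengthens no edge.

We cover each square with a grid of spacing $\eta=\eps\theta/(8n^2)$ and move the terminals to their nearest grid points.
We solve the resulting grid instances, reduce the layouts, and move the terminals back.
By \cref{obs:reduced}, moving every vertex of a reduced layout by at most $\eta$ changes its cost by at most $2n\cdot n\cdot2\eta\leq\eps\opt/2$.
Applying this once to an optimal layout and once to the output bounds the cost by $\kappa(1+\eps/2)\opt+\eps\opt/2\leq(1+\eps)\kappa\opt$.
\end{proof}

\subsection{The Dynamic Program}

\subparagraph*{Charges}
A \emph{charge} is a function $\mu\colon\mathbb R^2\to\mathbb Z$ with finite support, and its \emph{total} is the sum of its values.
We write $\langle p\rangle$ for one unit of charge at the point $p$.
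Let $\norm{\mu}$ be the minimum of $\sum_i\dist(p_i,q_i)$ over all representations $\mu=\sum_i(\langle p_i\rangle-\langle q_i\rangle)$, and let $\norm{\mu}=\infty$ if the total is not zero.
Clearly, $\norm{-\mu}=\norm{\mu}$ and $\norm{\mu+\mu'}\leq\norm{\mu}+\norm{\mu'}$.
By shortcutting, $\norm{\mu}$ is the length of a shortest perfect matching between the positive and the negative units of $\mu$.
It can thus be computed in time polynomial in the number of units.

\subparagraph*{Balancing}
An instance of \textsc{Balancing} has $K$ \emph{types} with weights $w_1,\dots,w_K>0$, and a table $g_p\colon\set{-n,\dots,n}^K\to[0,\infty]$ for every $p\in G_\Delta$.
A \emph{solution} $b$ chooses a vector $b_p\in\set{-n,\dots,n}^K$ for every $p$.
It defines a charge $b^\tau=\sum_pb_p^\tau\langle p\rangle$ for every type $\tau$, and its \emph{value} is
\[
\sum_pg_p(b_p)+\sum_\tau w_\tau\norm{b^\tau}.
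\]
A solution is \emph{bounded} if its value is finite and every $b^\tau$ has at most $n$ positive units.

Our dynamic program guesses the charge that crosses the boundary of a square.
Storing a number for each of $P$ portals would give about $n^P$ possibilities.
The following lemma shows that $(n+1)4^P$ possibilities achieve the same accuracy up to a constant factor.

\begin{lemma}
\label{lem:summary}
For a square $Q$ of side $s$ and an integer $P\geq1$, we can list a family of at most $(n+1)4^P$ charges, each with at most $n$ units, with the following property.
For every sum $\mu$ of $X\leq n$ unit charges on the boundary of $Q$, some member $\mu'$ satisfies $\norm{\mu-\mu'}\leq8sX/P$.
\end{lemma}
\begin{proof}
For $X=0$, we use the zero charge, so let $X\geq1$.
Place $P$ equally spaced \emph{portals} on the boundary and number them in cyclic order.
Moving each unit to the preceding portal costs at most $4sX/P$.
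Now sort the units by portal and cut the list into blocks of $\lceil X/P\rceil$ units, where the last block may be smaller.
We move all units of a block to the portal of its first unit.
In each block, at most $\lceil X/P\rceil-1\leq X/P$ units move, each by at most the length of the boundary arc spanned by the block.
These arcs have total length at most $4s$, so this step also costs at most $4sX/P$.

The result is determined by $X$ and a non-decreasing sequence of portals, one per block.
For given $X$, there is a fixed number $j\leq P$ of blocks and thus $\binom{P+j-1}{j}\leq4^P$ such sequences.
\end{proof}

We call the difference of two members of this family a \emph{summary} for $Q$.

\begin{lemma}
\label{lem:dp}
If an instance of \textsc{Balancing} has a bounded solution, then we can compute in $(n\Delta)^{O(K/\eps)}$ time a solution whose value is at most $1+\eps$ times that of every bounded solution.
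\end{lemma}
\begin{proof}
Let $H=1+\log_2\Delta$ and $P=\lceil48H/\eps\rceil$.
For a \emph{shift} $\xi\in G_\Delta$, the \emph{root cell} is the square of side $2\Delta$ with lower left corner $-\xi-(\frac12,\frac12)$.
It contains $G_\Delta$ in its interior.
We split it recursively into four equal cells until we reach unit cells, each of which is centered at an integer point.
For integer points $p\notin G_\Delta$, we set $g_p(0)=0$ and $g_p=\infty$ otherwise.

A \emph{state} of a cell is a tuple $\mu=(\mu^1,\dots,\mu^K)$ of summaries for this cell.
For a unit cell $Q$ with center $p$, let $b_p^\tau$ be the total of $\mu^\tau$, and define
\[
\DP[Q,\mu]=g_p(b_p)+\sum_\tau w_\tau\norm[\big]{b_p^\tau\langle p\rangle-\mu^\tau}.
\]
For a cell $Q$ with children $Q_1,\dots,Q_4$, we minimize over the states $\mu_i$ of the children and define
\[
\DP[Q,\mu]=\min_{\mu_1,\dots,\mu_4}\left(\sum_{i=1}^4\DP[Q_i,\mu_i]+\sum_\tau w_\tau\norm[\Big]{\sum_{i=1}^4\mu_i^\tau-\mu^\tau}\right).
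\]
We take the smallest entry $\DP[\text{root},0]$ over all shifts and return the vectors $b_p$ of the corresponding unit cells.
For each type $\tau$, the charges inside the norms add up to $b^\tau$ over all cells.
By the triangle inequality, the value of the returned solution is therefore at most $\DP[\text{root},0]$.
There are $\Delta^2$ shifts, $O(\Delta^2)$ cells, and at most $((n+1)^216^P)^K$ states per cell, which gives the claimed running time.

It remains to bound $\DP[\text{root},0]$ in terms of a bounded solution $b$.
For each type $\tau$, fix a shortest matching for $b^\tau$.
It consists of at most $n$ segments, which we direct from positive to negative units.
The endpoints of the segments are integer points, so no segment starts on, ends on, or runs along the boundary of a cell.
If a segment meets a closed cell $Q$ in more than one point, we call the intersection its \emph{part} in $Q$.
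The start of a part is an \emph{entry} and its end is an \emph{exit}, unless it is an endpoint of the segment.
Let $X_Q^\tau$ be the number of entries and exits, and let $\pi_Q^\tau$ be the charge with one positive unit at each exit and one negative unit at each entry.
Then
\[
b^\tau|_Q-\pi_Q^\tau=\sum_{\text{parts $uv$ in }Q}\bigl(\langle u\rangle-\langle v\rangle\bigr).
\]
Both $b^\tau|_Q$ and the right-hand side are additive over the children of $Q$.
Hence, $\pi_Q^\tau=\sum_i\pi_{Q_i}^\tau$.
Moreover, $\pi^\tau_{\text{root}}=0$, the total of $\pi_Q^\tau$ equals that of $b^\tau|_Q$, and the sum of $\norm{b^\tau|_Q-\pi_Q^\tau}$ over all unit cells is at most $\norm{b^\tau}$.
Thus, if we could use $\pi_Q$ as the state of every cell $Q$, the recurrence would give at most the value of~$b$.

We apply \cref{lem:summary} to the exits and to the entries separately.
For each non-root cell $Q$ of side $s_Q$, this gives a summary $\mu_Q^\tau$ with $\norm{\mu_Q^\tau-\pi_Q^\tau}\leq8s_QX_Q^\tau/P$.
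In particular, the totals are unchanged.
Each $\mu_Q^\tau$ appears in two norms, one for $Q$ and one for its parent.
So $\DP[\text{root},0]$ exceeds the value of $b$ by at most
\begin{equation}
\label{eq:error}
\frac{16}{P}\sum_\tau w_\tau\sum_{Q\neq\text{root}}s_QX_Q^\tau .
\end{equation}
Now choose the shift uniformly at random and fix a side length $s\in\set{1,2,4,\dots,\Delta}$.
An axis-parallel line at a half-integer coordinate separates cells of side $s$ with probability $1/s$.
A segment of length $l$ crosses at most $\sqrt2\,l$ half-integer lines.
If $j$ of them separate cells of side $s$, then the segment has at most $2j$ entries and exits in these cells.
Hence, the expected sum of $sX_Q^\tau$ over all cells of side $s$ is at most $3\norm{b^\tau}$.
There are $H$ side lengths, so the expectation of~\eqref{eq:error} is at most $\frac{48H}{P}\sum_\tau w_\tau\norm{b^\tau}\leq\eps\sum_\tau w_\tau\norm{b^\tau}$.
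Some shift achieves this bound.
\end{proof}

\subsection{Computing Layouts}

For $h\in[\lambda+1]$ and a set $R\subseteq[n]$ with $1\in R$, an \emph{$(h,R)$-layout} is a valid grid layout of height at most $h$ whose edge loads all lie in $R$.
The key observation is that two edges with the same layer and load can exchange their upper endpoints without affecting any load.

\begin{lemma}
\label{lem:types}
For a grid instance, we can compute in $(N\Delta)^{O(h|R|/\eps)}$ time a valid layout that costs at most $1+\eps$ times as much as the cheapest $(h,R)$-layout.
\end{lemma}
\begin{proof}
The types are the pairs $(i,x)\in[h]\times R$ with $x\leq c_i$, and type $(i,x)$ has weight $x^\alpha$.
Thus, $K\leq h|R|$.
We describe a vertex by its \emph{stubs}, i.e., the typed ends of its incident edges.
\begin{itemize}
\item A source has one outgoing stub, of some type $(i,1)$.
\item A Steiner vertex has one outgoing stub, of some type $(i,x)$, and incoming stubs of types $(i+1,x_1),\dots,(i+1,x_j)$ with $x_1+\dots+x_j=x$.
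\item A sink has $j\geq0$ incoming stubs, of types $(1,x_1),\dots,(1,x_j)$ with $x_1+\dots+x_j\leq c_0$.
\end{itemize}
A \emph{configuration} at $p\in G_\Delta$ chooses stubs for all terminals at $p$ and adds any number of Steiner vertices at $p$.
We require that it has at most $n$ outgoing and at most $n$ incoming stubs of each type.
Its \emph{balance} is the vector that counts outgoing minus incoming stubs.
We set $g_p(b_p)=0$ if $b_p$ is the balance of a configuration at $p$, and $g_p(b_p)=\infty$ otherwise.
There are only $(n+1)^{2K}$ vectors of stub counts.
We can thus compute $g_p$, with a witness for each zero entry, in $N^{O(K)}$ time by adding one vertex at a time.

An $(h,R)$-layout exists, as we can connect the sources directly to sinks.
Any such layout has at most $n$ edges per layer, so it induces a configuration at every point.
The resulting charge $b^\tau$ is the sum of $\langle u\rangle-\langle v\rangle$ over the edges of type $\tau$, where $u$ and $v$ are the positions of child and parent.
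Hence, the layout gives a bounded solution whose value is at most its cost.

Conversely, take a solution $b$ of finite value and a witnessing configuration at each point.
For each type $\tau$, we pair outgoing with incoming stubs, first at the same point as far as possible and then along a shortest matching for $b^\tau$.
This uses all stubs.
Every vertex with an outgoing stub of type $(i,x)$ gets exactly one parent.
For $i=1$, the parent is a sink, and otherwise its outgoing stub belongs to layer $i-1$.
After dropping unused sinks, we thus have a layout in which this vertex lies in layer $i$.
By induction from the deepest layer, its load is $x\leq c_i$.
The layout is therefore valid, and its cost equals the value of $b$.
The claim now follows from \cref{lem:dp}.
\end{proof}

We are ready to prove our main algorithmic result.

\begin{theorem}
\label{thm:qptas}
For every fixed $\alpha\in(0,1]$, \flamecast with $n\geq2$ sources can be approximated within $1+\eps$ in time
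\[
N^{\poly(1/\eps)\,\cdot\,\min(\lambda+1,\,\log n)\,\cdot\,\log n},
\]
where the polynomial depends only on $\alpha$.
The algorithm is deterministic, and the number of layers, the capacities, and the positions of the terminals are arbitrary.
\end{theorem}
\begin{proof}
Choose $\delta$ and $D$ as in \cref{lem:structure}.
For fixed $\alpha$, both $1/\delta$ and $D$ are polynomial in $1/\eps$.
Let $R$ be the set of $D$-round numbers in $[n]$, and let $h=\min(\lambda+1,\lfloor1+\ln(n)/\delta\rfloor)$.

Consider a grid instance and a cheapest valid grid layout.
We apply \cref{lem:structure} to every branch that is anchored at a sink.
A refinement uses no new positions and increases no depth, so we obtain an $(h,R)$-layout that is more expensive by a factor of at most $1+2\eps$.
By \cref{lem:types,lem:grid}, we can thus approximate any instance within $(1+\eps)^2(1+2\eps)$ in $(N/\eps)^{O(h|R|/\eps)}$ time.
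Since $|R|\leq2D(1+\log_2n)$, the theorem follows by rescaling $\eps$.
\end{proof}

If a constant number of types suffices, the same approach takes polynomial time.

\begin{theorem}
\label{thm:ptas}
For every $\alpha\in[0,1]$, \flamecast can be approximated within $1+\eps$
\begin{enumerate}
\item in $(N/\eps)^{O(c_1^2/\eps)}$ time, and
\item in $(N/\eps)^{O(1/\eps)}$ time if $\lambda=1$ and $c_0\geq n$, in particular if $\lambda=1$ and there is one sink.
\end{enumerate}
\end{theorem}
\begin{proof}
By \cref{lem:grid}, it suffices to consider grid instances.
For the first claim, let $h=\min(\lambda+1,c_1)$ and $R=[c_1]$.
By \cref{obs:reduced}, some cheapest valid grid layout is an $(h,R)$-layout, and we apply \cref{lem:types}.

For the second claim, we use \cref{lem:dp} with a single type of weight $1$.
For $0\leq y\leq n$, let $F(y)$ be the minimum of $\sum_iy_i^\alpha$ over all partitions of $y$ into parts $y_i\in[c_1]$, where $F(0)=0$.
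These values are easy to compute by dynamic programming.
If there are $n_p$ sources at $p$, we set $g_p(n_p-y)=F(y)\cdot\dist(p,T)$ for $0\leq y\leq n$.
All other entries are $\infty$.

In a valid grid layout, we may give each source in layer $1$ a private Steiner vertex at its own position.
Let $y_p$ count the sources whose parent is located at $p$.
Then $b_p=n_p-y_p$ is a bounded solution whose value is at most the cost of the layout.
Conversely, a solution $b$ of finite value gives an assignment of total length $\norm{b}$ that sends $y_p=n_p-b_p$ sources to each point $p$.
We distribute them to Steiner vertices at $p$ according to $F(y_p)$ and connect these to a nearest sink.
The layout is valid because $c_0\geq n$, and its cost equals the value of~$b$.
\end{proof}

Finally, we combine the dynamic program with our structural result for $\alpha=0$.

\begin{theorem}
\label{thm:subexp}
For $\alpha=0$ and every integer $d\geq1$, \flamecast can be approximated within $(1+\eps)d^\lambda$ in $(N/\eps)^{O((\lambda+1)dn^{1/d}/\eps)}$ time.
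\end{theorem}
\begin{proof}
We proceed as for \cref{thm:qptas}, with \cref{lem:structure-zero} in place of \cref{lem:structure}.
We take $h=\lambda+1$, and $R$ consists of the loads in $[n]$ that \cref{lem:structure-zero} permits.
\end{proof}

\subsection{Discussion}

Our algorithms limit how far the results of \cref{sec:complexity} can be improved.
Recall that $\mathrm{SUBEXP}=\bigcap_{\gamma>0}\mathrm{DTIME}(2^{n^\gamma})$.
By NP-hardness, we mean hardness under deterministic polynomial-time reductions.

\begin{corollary}
\label{cor:tight}
Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, neither of the following problems is NP-hard.
\begin{enumerate}
\item Approximating \flamecast within $1+f(n)$, for fixed $\alpha\in(0,1)$ and $f(n)\geq n^{-o(1)}$.
\item Approximating \flamecast within $f(n)>1$, for $\alpha=0$, fixed $\lambda$, and $f(n)\to\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
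A polynomial-time reduction only creates instances of polynomial size.
It thus suffices to solve both problems in $2^{O(N^\gamma)}$ time for every $\gamma>0$.

For the first problem, let $\gamma'>0$.
There is a constant $\eps_0\in(0,1]$ with $\eps_0n^{-\gamma'}\leq f(n)$ for all $n$.
With $\eps=\eps_0n^{-\gamma'}$, the algorithm of \cref{thm:qptas} takes $2^{N^{O(\gamma')}\log^3N}$ time up to a constant in the exponent.
This is fast enough if $\gamma'$ is sufficiently small.

For the second problem, we use \cref{thm:subexp} with $\eps=1$ and a constant $d>1/\gamma$.
We have $2d^\lambda\leq f(n)$ for all but finitely many $n$.
For the remaining values of $n$, the capacity $c_1\leq n$ is bounded by a constant, and we use \cref{thm:ptas}.
\end{proof}

\Cref{thm:ptas} also explains why the reduction from \textsc{Planar Monotone 3-SAT} in~\cite{blasius2025} gives a vanishing gap even for $\alpha=0$.
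Its instances have capacities of at most $14$, so they admit a polynomial-time approximation scheme.
Unless $\mathrm{P}=\mathrm{NP}$, a constant gap requires $c_1$ to grow with the input.
For one intermediate layer, it also requires capacitated sinks.

\section{Conclusion}

For fixed $\lambda\geq1$ and fixed $\alpha<1$, and assuming $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, we determined the order of the factors for which approximating \flamecast is NP-hard.
For $\alpha=0$, hardness holds for a constant factor but for no unbounded one.
For $\alpha>0$, it holds for every factor $1+n^{-\gamma}$ but not for $1+n^{-o(1)}$.
The difference comes from the price of splitting off a small part of a subtree, which is negligible for $\alpha>0$ and can be the full price for $\alpha=0$.

Two questions remain open.
First, our scheme for fixed $\alpha>0$ is only quasi-polynomial in general.
A polynomial one would have to avoid treating logarithmically many loads as separate types.
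Second, for $\alpha=0$, we do not know the best constant, or whether a constant factor can be reached in polynomial time.
For an unbounded number of layers, our results do not rule out stronger hardness in this case.

\end{document}
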